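\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\Em}{E_{\bmu}}
\newcommand{\ind}{\mathbf{1}}

\title{A short proof of the empirical Bayes improvement\\ of Kalman filter type estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Y_i\sim N(\mu_i,1)$, $i=1,\dots,n$, and let $\tilde\mu_i$ be a predictor of $\mu_i$ that does not use $Y_i$. Greenshtein, Mansura and Ritov (2014) correct this predictor by applying a kernel empirical Bayes rule to its residuals. Their main theorem says that the result is asymptotically as good as a weighted average of $\tilde\mu_i$ and $Y_i$, such as the Kalman filter, and strictly better outside the Gaussian case. We give a short proof, for the same estimator and bandwidth. One variance inequality handles the dependence, and one identity cancels the density in the denominator of the rule. The proof needs no finite-range approximation, no lower threshold for a density and no large deviation estimate. It also covers the sequential problem.
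\end{abstract}

\section{Introduction and Preliminaries}

The observations are $Y_i=\mu_i+\eps_i$, $i=1,\dots,n$. The errors $\eps_i$ are i.i.d.\ $N(0,1)$ and independent of the vector $\bmu=(\mu_1,\dots,\mu_n)$, which may be fixed or random. The loss is squared error. We are given a predictor $\tilde\mu_i$ computed from $Y_j$, $j\in\mathcal D_i$, where $\mathcal D_i=\{j:j\ne i\}$ in the retrospective problem and $\mathcal D_i=\{j:j<i\}$ in the sequential one.

An estimator $\hat\mu_i$ of Kalman filter type adds to $\tilde\mu_i$ a multiple of the residual $Y_i-\tilde\mu_i$. Greenshtein, Mansura and Ritov (2014), henceforth GMR, add instead a non-linear function of the residual, learned from the data. Our purpose is to give a simple and complete proof of their theorem that this is an improvement.

\subsection{Empirical Bayes with dependent residuals}

The problem belongs to the compound decision theory of Robbins (1951). For independent observations, Brown and Greenshtein (2009) proved the asymptotic optimality of a kernel version of the Tweedie formula for the Bayes rule (Brown, 1971). They treat bias and random error separately, and work on the set where the mixture density is not too small. Correlated errors were studied recently, for likelihood-based estimators of the prior, by Chen, Deb and Ignatiadis (2026) and by Han and Zhang (2026). The present problem differs in that the means of the residuals are themselves functions of the errors.

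The closest argument is the one outlined in the appendix of GMR. It has three stages. The predictors are replaced by versions that involve only nearby errors, so that variances can be computed for an array with finite range of dependence. The set where the mixture density is below $(\log n)^{-3}$ is discarded. A large deviation bound is then invoked to keep the estimated density away from zero. A journal version appeared as Greenshtein, Mantzura and Ritov (2019). We have seen only its abstract, and our comparisons refer to the 2014 text.

All three stages can be omitted. Conditionally on $\bmu$, a randomly chosen coordinate is an exact one-dimensional Bayes problem, and we compare every rule with the Bayes rule of that problem. Averages over the coordinates are Lipschitz functions of the independent errors, so the inequality of Efron and Stein (1981) applies to them directly. Finally, we write the error of the estimated rule with the \emph{expected} kernel estimate as its denominator. This denominator is everywhere at least half the density against which we integrate, and so it cancels.

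The separate tools are known. The logistic kernel, and rearrangements of an estimated score like the one we use, are familiar in adaptive estimation; see Schick (1987) and Bickel et al.\ (1993). The bound on the score of a normal mixture is that of Jiang and Zhang (2009). As in GMR, the sequential case uses a lemma of Samuel (1965). Of these tools, only the Efron--Stein inequality is quoted without proof.

Section~\ref{sec:retro} contains the main theorem and Section~\ref{sec:seq} its sequential version. The central computation is in the Appendix.

\subsection{Assumptions}

The assumptions are those of GMR. Everything except the sequence $\rho_k$ may depend on $n$. We write $L=\log n$ and take $n$ large.

\begin{assumption}\label{a1}
The predictor $\tilde\mu_i$ is a function of $Y_j$, $j\in\mathcal D_i$. Changing $Y_j$ by $d$ changes it by at most $\rho_{|i-j|}|d|$, where $\limsup_k k^2\rho_k<1$.
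\end{assumption}

Of the decay condition we use only that $R=2\sum_{k\ge1}\rho_k$ is finite. The next assumption says that $\hat\bmu$ is of Kalman filter type.

\begin{assumption}\label{a2}
For some $\alpha_n<1$, which may depend on the data,
\[
\hat\mu_i=\alpha_n\tilde\mu_i+(1-\alpha_n)Y_i+\zeta_i ,
\]
where $E\zeta_i^2\to0$ whenever $n\to\infty$ with $i/n$ bounded away from $0$ and $1$.
\end{assumption}

\begin{assumption}\label{a3}
$n^{-1}\sum_{i=1}^nP(|Y_i-\tilde\mu_i|>L)\le L^{-8}$.
\end{assumption}

No moments of $\bmu$ are assumed. We write $\Em$ and $P_{\bmu}$ for expectation and probability given $\bmu$. Constants implied by $O(\cdot)$ do not depend on $\bmu$.

\section{Retrospective estimation}\label{sec:retro}

Put $Z_i=Y_i-\tilde\mu_i$ and $\nu_i=\mu_i-\tilde\mu_i$, so that $Z_i=\nu_i+\eps_i$. Let $F^n_\nu$ be the empirical distribution of $\nu_1,\dots,\nu_n$. Take the logistic kernel $K(x)=2(e^x+e^{-x})^{-2}$, which satisfies $|K'|\le2K$, and let $K_\sigma(x)=\sigma^{-1}K(x/\sigma)$ with $\sigma=1/L$. With $\varphi$ the standard normal density, define
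\begin{align}
f(z)&=\frac1n\sum_{j=1}^n\varphi(z-\nu_j), & \delta(z)&=z+\frac{f'(z)}{f(z)}, \label{oracle}\\
\hat f(z)&=\frac1n\sum_{j=1}^nK_\sigma(z-Z_j), & \hat\delta(z)&=z+\frac{\hat f'(z)}{\hat f(z)}. \label{estimator}
\end{align}
The oracle of GMR is $\mu^I_i=\tilde\mu_i+\delta(Z_i)$, and their estimator is $\hat\mu^I_i=\tilde\mu_i+\hat\delta(Z_i)$.

Both functions $\delta$ and $\hat\delta$ depend on the errors. We compare them with a third function, which does not. Let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else, and abbreviate
\[
(\nu,\eps,Z)=(\nu_J,\eps_J,Z_J).
\]
Since $\nu_i$ does not involve $\eps_i$, the variable $\eps$ is standard normal and independent of $(\bmu,\nu)$. Given $\bmu$, therefore, $Z$ has the density
\[
g(z)=\Em\varphi(z-\nu)=\Em f(z).
\]
Let $s=g'/g$. From $g'(z)=-\Em(z-\nu)\varphi(z-\nu)$ we get
\begin{equation}\label{tweedie}
s(Z)=-E(\eps\mid\bmu,Z).
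\end{equation}
As an estimate of $\nu$, a rule $Z+h(Z)$ has error $\eps+h(Z)$. By \eqref{tweedie} the best rule given $\bmu$ is $\delta^*(z)=z+s(z)$:
\begin{equation}\label{best}
\Em\bigl(\eps+h(Z)\bigr)^2\ge\Em\bigl(\eps+s(Z)\bigr)^2\qquad\text{for every function }h.
\end{equation}
Its risk is
\[
r_n=E\bigl(\eps+s(Z)\bigr)^2=1-E\int (g')^2/g .
\]

The Lipschitz condition is used only in the following lemma.

\begin{lemma}\label{lem:lln}
Let Assumption~\ref{a1} hold. Let $\psi(t,x,y)$, $|t|\le L$, be bounded and $\Lambda$-Lipschitz in each argument, and let $S(t)=n^{-1}\sum_{i\le m}\psi(t,\nu_i,\eps_i)$. Then, uniformly in $m\le n$,
\[
E\sup_{|t|\le L}|S(t)-\Em S(t)|=O(\Lambda Ln^{-1/4}).
\]
\end{lemma}

\begin{proof}
The Efron--Stein inequality (Boucheron et al., 2013, Theorem 3.1) states that a square integrable function $T$ of independent variables satisfies $\operatorname{Var}T\le\frac12\sum_jE(T-T_j)^2$, where $T_j$ is computed with the $j$th variable replaced by an independent copy.

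Fix $\bmu$. Changing $\eps_j$ by $d$ changes $S(t)$ by at most $(1+R)\Lambda|d|/n$. Hence $S(t)$ has standard deviation at most $(1+R)\Lambda n^{-1/2}$. Sum this bound over a grid in $[-L,L]$ with mesh $n^{-1/4}$ and $O(Ln^{1/4})$ points. Moving $t$ to the nearest grid point changes $S(t)-\Em S(t)$ by at most $2\Lambda n^{-1/4}$.
\end{proof}

The next proposition is proved in the Appendix, by one computation that serves for both rules.

\begin{proposition}\label{prop}
Under Assumptions~\ref{a1} and~\ref{a3},
\[
E\bigl(\hat\delta(Z)-\delta^*(Z)\bigr)^2+E\bigl(\delta(Z)-\delta^*(Z)\bigr)^2=O(L^{-1/2}).
\]
\end{proposition}

We can now prove the main theorem of GMR.

\begin{theorem}\label{th1}
Let Assumptions~\ref{a1} and~\ref{a3} hold, and let $\hat\bmu$ be any estimator satisfying Assumption~\ref{a2}.
\begin{itemize}
\item[i)] $E\|\hat\bmu^I-\bmu\|^2\le E\|\bmu^I-\bmu\|^2+o(n)\le E\|\hat\bmu-\bmu\|^2+o(n)$.
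\item[ii)] Suppose that, in probability, $\alpha_n\to\alpha\in(0,1)$ and $F^n_\nu$ converges weakly to a (possibly random) distribution $G\ne N(0,(1-\alpha)/\alpha)$. Then, for some $c<1$ and all large $n$,
\[
E\|\hat\bmu^I-\bmu\|^2\le c\,E\|\hat\bmu-\bmu\|^2 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
The risks of $\hat\bmu^I$ and $\bmu^I$ are $nE(\hat\delta(Z)-\nu)^2$ and $nE(\delta(Z)-\nu)^2$. Since $r_n\le1$, Proposition~\ref{prop} and the triangle inequality show that both equal $nr_n+o(n)$. This gives the first inequality in i).

The risk of $\hat\bmu$ is $nEU^2$, where
\[
U=\hat\mu_J-\mu_J=\eps-\alpha_nZ+\zeta_J .
\]
Here $\zeta_J\to0$ in probability, because $\max\{E\zeta_i^2:\theta\le i/n\le1-\theta\}\to0$ for each $\theta\in(0,1/2)$. It remains to compare $EU^2$ with $r_n$.

\smallskip
i) We show that $EU^2\ge r_n-o(1)$. For non-random $\alpha_n$ and $\zeta_J=0$ this follows at once from \eqref{best}. In general we first cap the loss. Fix $M\ge1$, put $\ell(x)=\min(x^2,4M^2)$, and let $[y]_M$ be the point of $[-M,M]$ nearest to $y$. Considering the cases $|\eps|\le M$ and $|\eps|>M$, we see that
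\begin{equation}\label{clip}
(\eps+[y]_M)^2\le\ell(\eps+y)+4\eps^2\ind(|\eps|>M).
\end{equation}
Let $\tau_M$ be the mean of the last term, and let $S(t)=n^{-1}\sum_i\ell(\eps_i-t[Z_i]_L)$. By \eqref{best} and \eqref{clip},
\[
\Em S(t)\ge\Em\bigl(\eps+s(Z)\bigr)^2-\tau_M\qquad\text{for every }t .
\]
Lemma~\ref{lem:lln}, with $\Lambda=8ML$, allows us to insert the random value $a=\alpha_n\ind(|\alpha_n|\le L)$:
\[
E\,\ell(\eps-a[Z]_L)=ES(a)\ge r_n-\tau_M-o(1).
\]
Moreover, $\ell(U)\ge\ell(\eps-a[Z]_L)-o_p(1)$. Indeed, when $|\alpha_n|\le L$ the two arguments differ by $\zeta_J$, unless $|Z|>L$, which has probability at most $L^{-8}$. When $|\alpha_n|>L$ we have $|U|\ge L|Z|-|\eps|-|\zeta_J|$. This lower bound tends to infinity in probability, because $g\le1$, so $\ell(U)$ takes its maximal value outside an event of vanishing probability. As $\ell$ is bounded,
\[
EU^2\ge E\ell(U)\ge r_n-\tau_M-o(1).
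\]
Finally, $\tau_M\to0$ as $M\to\infty$.

\smallskip
ii) Let $X=V+\eta$, where $V$ is drawn from $G$ and $\eta$ is an independent standard normal variable. Given $G$, the density of $X$ is $\gamma=G*\varphi$. The pair $(\nu,\eps)$ converges in law to $(V,\eta)$, and hence $U$ converges in law to $\eta-\alpha X$. For each $z$, $(f(z),f'(z))\to(\gamma(z),\gamma'(z))$ in probability, and by Lemma~\ref{lem:lln} the pair $(g(z),g'(z))$ has the same limit. Fatou's lemma gives
\[
\liminf EU^2\ge B:=E(\eta-\alpha X)^2,\qquad
\limsup r_n\le B_0:=1-E\int(\gamma')^2/\gamma .
\]
As in \eqref{tweedie}, $E(\eta\mid G,X)=-\gamma'(X)/\gamma(X)$, and therefore
\[
B=B_0+E\Bigl(\alpha X+\frac{\gamma'(X)}{\gamma(X)}\Bigr)^2 ,
\]
where both sides may be infinite. If the last term vanished, then $(\log\gamma)'(z)=-\alpha z$, and $\gamma$ would be the $N(0,1/\alpha)$ density. Dividing characteristic functions would give $G=N(0,(1-\alpha)/\alpha)$, which is excluded. Thus $B>B_0\ge0$, and any $c\in(B_0/B,1)$ will do.
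\end{proof}

GMR do not list Assumption~\ref{a2} among the hypotheses of part i), but they use it when they compare $\delta$ with the linear rule $(1-\alpha)z$. The first inequality does not involve $\hat\bmu$ and needs only Assumptions~\ref{a1} and~\ref{a3}. The second is false if Assumption~\ref{a2} is dropped, even when every $\hat\mu_i$ is a weighted average of $\tilde\mu_i$ and $Y_i$.

\begin{example}
Let $\tilde\mu_i\equiv0$. Take $\mu_i=1$ and $\hat\mu_i=Y_i/2$ when $10$ divides $i$, and $\mu_i=\hat\mu_i=0$ otherwise. If $10$ divides $n$, the risk of $\hat\bmu$ is $n/20$. But $\delta^*(z)=0.1\varphi(z-1)/g(z)$ and $g\ge0.9\varphi$, so that
$r_n=E\nu^2-E\delta^*(Z)^2\ge 1/10-e/90>0.069$.
\end{example}

\noindent\textbf{Remark.} Before passing to \eqref{oracle}, GMR describe $\delta$ as the best non-random function. By \eqref{best} that function has risk at least $nr_n$, so the first inequality in i) holds for it too. For non-random $\alpha_n$ so does the second, by \eqref{clip} with $y=-\alpha_nZ$.

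\section{Sequential estimation}\label{sec:seq}

Now let $\mathcal D_i=\{j:j<i\}$. Let $\delta^i$ be the rule \eqref{oracle} formed from $\nu_1,\dots,\nu_i$. Let $\hat\delta^i$ be the rule \eqref{estimator} formed from $Z_1,\dots,Z_{i-1}$, with the same $\sigma$ and with $\hat\delta^1(z)=z$. Put $\mu^{IS}_i=\tilde\mu_i+\delta^i(Z_i)$ and $\hat\mu^{IS}_i=\tilde\mu_i+\hat\delta^i(Z_i)$.

\begin{theorem}\label{th2}
Both parts of Theorem~\ref{th1} remain true for the estimator $\hat\bmu^{IS}$ and the oracle $\bmu^{IS}$.
\end{theorem}

Let $g_j$ be the density of $Z_j$ given $\bmu$, and put
\[
H_i=\frac1n\sum_{j\le i}g_j,\qquad s_i=H_i'/H_i,\qquad r_n^S=E\bigl(\eps+s_J(Z)\bigr)^2 .
\]
The following lemma and its proof are those of Samuel (1965), applied given $\bmu$.

\begin{lemma}\label{lem:samuel}
$r_n^S\le r_n$.
\end{lemma}

\begin{proof}
Let $Q_j(h)=\Em(\eps_j+h(Z_j))^2$. By \eqref{best} for the first $i$ coordinates, $s_i$ minimizes $\sum_{j\le i}Q_j$. In particular $\sum_{j\le i}Q_j(s_i)\le\sum_{j\le i}Q_j(s_{i+1})$, and induction on $i$ gives $\sum_{j\le i}Q_j(s_j)\le\sum_{j\le i}Q_j(s_i)$. Put $i=n$, note that $s_n=s$, and take expectations.
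\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
At the end of the Appendix we show that
\begin{equation}\label{seqprop}
E\bigl(\hat\delta^J(Z)-Z-s_J(Z)\bigr)^2+E\bigl(\delta^J(Z)-Z-s_J(Z)\bigr)^2=O(L^{-1/2}).
\end{equation}
Both sequential risks therefore equal $nr_n^S+o(n)$. Now use Lemma~\ref{lem:samuel} and the two comparisons of $r_n$ with $EU^2$ in the proof of Theorem~\ref{th1}. These apply because a sequential predictor is also a retrospective one.
\end{proof}

\section{Appendix: Proof of Proposition~\ref{prop}}

Let $(q,p)$ be either $(\hat f,\,g*K_\sigma)$ or $(f,\,g)$. In both cases $p=\Em q$ and $p'=\Em q'$. Put $T=q'/q$ and $D=T(Z)-s(Z)$. We must show that $ED^2=O(L^{-1/2})$. Since $q'=Tq$ and $g'=sg$,
\begin{equation}\label{identity}
(T-s)\,p=(p'-g')-s\,(p-g)+(q'-p')-T\,(q-p).
\end{equation}
We record three facts about the terms of this identity.

\medskip\noindent
(a) \emph{$|T(Z)|\le2L+|\eps|$.}

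For $q=\hat f$ this follows from $|K_\sigma'|\le2LK_\sigma$. For $q=f$, the number $-T(z)$ is the average of the $z-\nu_j$ with weights $\varphi(z-\nu_j)/(nf(z))$. Jensen's inequality for the convex function $1/\varphi$ gives $\varphi(T(z))\ge f(z)$. Since $f(Z)\ge\varphi(\eps)/n$, we get $T(Z)^2\le\eps^2+2L$.

\medskip\noindent
(b) \emph{$g\le2p$, and $|p-g|+|p'-g'|\le\beta$ for a function $\beta$, determined by $\bmu$, with $\int\beta=O(L^{-2})$.}

Let $W$ have density $K$, so that $EW=0$ and $EW^2<\infty$. By Jensen's inequality,
\[
(\varphi*K_\sigma)(u)=\varphi(u)\,Ee^{u\sigma W-\sigma^2W^2/2}\ge\varphi(u)\,e^{-\sigma^2EW^2/2}\ge\varphi(u)/2 .
\]
By Taylor's formula, $\kappa=|\varphi*K_\sigma-\varphi|+|\varphi'*K_\sigma-\varphi'|$ satisfies $\int\kappa\le\frac12\sigma^2EW^2\int(|\varphi''|+|\varphi'''|)$. Substitute $u=z-\nu$ and apply $\Em$. This proves (b) for $p=g*K_\sigma$, with $\beta(z)=\Em\kappa(z-\nu)$. The case $p=g$ is trivial.

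\medskip\noindent
(c) \emph{$\Delta=\sup_{|z|\le L}(|q-p|+|q'-p'|)$ has mean $O(L^4n^{-1/4})$.}

This is Lemma~\ref{lem:lln}, because $K_\sigma$, $K_\sigma'$, $\varphi$ and $\varphi'$ have Lipschitz constants $O(L^3)$.

\medskip
Now consider the event
\[
A=\bigl\{|Z|\le L,\ \ |\eps|\le L,\ \ |s(Z)|\le\sqrt L,\ \ \Delta\le L^{-4}\bigr\}.
\]
By \eqref{tweedie}, $Es(Z)^{16}\le E\eps^{16}$. Assumption~\ref{a3}, (c) and Markov's inequality therefore give $P(A^c)=O(L^{-8})$. By (a), $ED^4=O(L^4)$. The Cauchy--Schwarz inequality yields $E(D^2;A^c)=O(L^{-2})$.

On $A$ we have $|T(Z)|\le3L$, and so, by \eqref{identity},
\begin{equation}\label{onA}
|D|\le4L,\qquad |D|\,p(Z)\le b(Z),\qquad\text{where}\quad b=\bigl(\sqrt L\,\beta+3L^{-3}\bigr)\ind_{[-L,L]} .
\end{equation}
Given $\bmu$, the functions $b$ and $p$ are non-random, $\int b=O(L^{-3/2})$, and $Z$ has density $g\le2p$. Hence
\[
\Em(D^2;A)\le4L\int\frac bp\,g\le8L\int b=O(L^{-1/2}).
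\]
This proves Proposition~\ref{prop}, and completes the proof of Theorem~\ref{th1}.\hfill$\square$

\bigskip\noindent
\textbf{The sequential version \eqref{seqprop}.}
At time $i$, replace $g,s$ by $H_i,s_i$, and replace $(q,p)$ by
\[
\Bigl(\frac1n\sum_{j<i}K_\sigma(\cdot-Z_j),\ H_i*K_\sigma\Bigr)
\qquad\text{or}\qquad
\Bigl(\frac1n\sum_{j\le i}\varphi(\cdot-\nu_j),\ H_i\Bigr),
\]
with $T=0$ for the empty sum. Then \eqref{identity} and (a)--(c) hold uniformly in $i$, with the same proofs and the same $\beta$. For (c), note that the first pair has $p-\Em q=n^{-1}g_i*K_\sigma$, which is bounded by $1/n$, as is its derivative. Define $D$ and $A$ with $i=J$, so that \eqref{onA} holds.

In place of the fact that $Z$ has density $g$, we use that
\begin{equation}\label{weak}
P_{\bmu}\bigl(H_J(Z)\le w(Z)\bigr)=\int\frac1n\sum_{i=1}^ng_i\,\ind(H_i\le w)\le\int w
\end{equation}
for every function $w\ge0$. Indeed, at each $z$ the middle integrand is either $0$ or the last $H_i(z)$ not exceeding $w(z)$.

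By Jensen's inequality, $s_i(z)^{16}H_i(z)\le\Em(z-\nu)^{16}\varphi(z-\nu)$, and the right side has integral $E\eps^{16}$. So \eqref{weak} gives $P(|s_J(Z)|\ge\lambda)\le\lambda^{-16}E\eps^{16}$ for $\lambda>0$. As before, it follows that $P(A^c)=O(L^{-8})$, $ED^4=O(L^4)$ and $E(D^2;A^c)=O(L^{-2})$.

On $A$ we have $|D|H_J(Z)\le2b(Z)$, so \eqref{weak} gives $P_{\bmu}(|D|\ge\lambda,\,A)\le2\lambda^{-1}\int b$. Multiplying by $2\lambda$ and integrating over $0<\lambda\le4L$, we obtain $\Em(D^2;A)\le16L\int b=O(L^{-1/2})$.\hfill$\square$

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0.2em}}
\item Bickel, P.J., Klaassen, C.A.J., Ritov, Y. and Wellner, J.A. (1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
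\item Brown, L.D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.} \textbf{42}, 855--903.
\item Brown, L.D. and Greenshtein, E. (2009). Nonparametric empirical Bayes and compound decision approaches to estimation of a high-dimensional vector of normal means. \emph{Ann. Statist.} \textbf{37}, 1685--1704.
\item Chen, J., Deb, N. and Ignatiadis, N. (2026). Normal approximations in nonparametric empirical Bayes. arXiv:2605.31599.
\item Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Ann. Statist.} \textbf{9}, 586--596.
\item Greenshtein, E., Mansura, A. and Ritov, Y. (2014). Empirical Bayes improvement of Kalman filter type of estimators. arXiv:1406.1000.
\item Greenshtein, E., Mantzura, A. and Ritov, Y. (2019). Nonparametric empirical Bayes improvement of shrinkage estimators with applications to time series. \emph{Bernoulli} \textbf{25}, 3459--3478.
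\item Han, Q. and Zhang, C.-H. (2026). Empirical Bayes for correlated Gaussian sequence model. arXiv:2607.03596.
\item Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. \emph{Ann. Statist.} \textbf{37}, 1647--1684.
\item Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. \emph{Proc. Second Berkeley Symp.}, 131--148.
\item Samuel, E. (1965). Sequential compound estimators. \emph{Ann. Math. Statist.} \textbf{36}, 879--889.
\item Schick, A. (1987). A note on the construction of asymptotically linear estimators. \emph{J. Statist. Plann. Inference} \textbf{16}, 89--105.
\end{list}

\end{document}
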